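\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{The Sharp Threshold for a Benign Landscape in Non-negative Rank-1 Robust Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the factored $\ell_1$ formulation of non-negative rank-1 robust PCA, in which each entry is observed with probability $p$ and corrupted with probability $d$. The guarantee of Fattahi and Sojoudi for the absence of spurious local minima requires $d\lesssim\kappa^{-4}$, $p\gtrsim\kappa^4\log n/n$, and a positive lower bound on the corrupted values. Here $\kappa$ is the ratio of the largest to the smallest entry of the true component. For the same symmetric objective, we show that every $d<1/2$ and all corrupted values are tolerated once $p\gtrsim\mu(\log n+\kappa\log 2\kappa)/((1-2d)^2n)$, where $\mu\le\kappa$ is the ratio of the largest to the average entry. Neither term in this bound can be lowered in general. For bounded $\kappa$, we determine the exact threshold in $p$, including its constant, as a function of the true component. With a scale-invariant regularizer, we also obtain the exact threshold for the asymmetric problem. The proofs rest on a new deterministic guarantee, which replaces a degree condition that we show to be insufficient.
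\end{abstract}

\section{Introduction}

Robust principal component analysis (RPCA) seeks a low-rank matrix of which some entries are missing and others are grossly wrong. In the non-negative rank-1 model, we observe the entries of
\[
X=\bu^*{\bv^*}^\top+S\in\mathbb R^{m\times n},\qquad 2\le m\le n,
\]
on an index set $\Omega$. The components $\bu^*,\bv^*$ are positive, and both the support and the values of the noise $S$ are unknown. In the symmetric model, $\bv^*=\bu^*$, and $S$ and $\Omega$ are symmetric. A standard application is the separation of a static video background from moving objects.

The convex approach of~\cite{clmw} uses $mn$ variables. The Burer--Monteiro approach~\cite{bm} uses only $m+n$: it minimizes $\|\mathcal P_\Omega(X-\bu\bv^\top)\|_1$, the sum of the absolute residuals on $\Omega$. This function is non-convex and non-smooth, so its usefulness for local search depends on its stationary points.

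Fattahi and Sojoudi~\cite{fs} initiated the study of these points under sparse noise. Let $\kappa$ be the ratio of the largest to the smallest entry of $\bu^*$, and assume that $X_{ij}>c\,(u^*_{\min})^2$ for some $c\in(0,1]$. Their main probabilistic theorem states that a regularized version of the symmetric problem has no spurious local minimum if the corruption rate $d$ and the sampling rate $p$ satisfy
\begin{equation}\label{old}
d<\frac{1}{144\kappa^4/c^2+1},\qquad p\gtrsim\frac{\kappa^4\log n}{c^2n}.
\end{equation}
Even for $\kappa=1$, this allows less than $0.7\%$ corruption, while their experiments succeed at $35\%$. This paper addresses the following question: \emph{for which $p$, $d$ and $\bu^*$ is the landscape actually benign?}

\subsection{The Limits of the Existing Proof Technique}

The argument in~\cite{fs} perturbs the coordinates at which $u_i/u_i^*$ is extremal. It credits each correct measurement with the smallest possible product $u_iu_j$ and charges each corrupted one with the largest. This is the origin of the factor $\kappa^4/c^2$. The resulting deterministic statement~\cite[Theorem 8]{fs} asks that the measurement graph have no bipartite component, and that the minimum degree of the correct measurements exceed $48\kappa^4/c^2$ times the maximum degree of the corrupted ones. These conditions turn out not to be sufficient.

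\begin{example}\label{ex}
Let $\bu^*=\one$, and split the indices into two sets $V_1,V_2$ of equal size greater than $192$. Observe all pairs between $V_1$ and $V_2$ correctly. In addition, observe three disjoint pairs inside $V_1$, one correctly and two with the value $2$. The conditions above hold with $c=1/2$. Along $\bu^*+t(\one_{V_1}-\one_{V_2})$ with $t\downarrow0$, the pairs inside $V_1$ change the objective by $4t-8t+O(t^2)$, and all other terms change it by $O(t^2)$. Hence $\bu^*$ is not even a local minimum.
\end{example}

The estimate in~\cite[proof of Theorem 8]{fs} misses the edges that join an increased coordinate to a decreased one, which contribute nothing to first order. Since~\eqref{old} is derived from that theorem, we give an independent analysis and use no result of~\cite{fs}. Our proofs keep the cancellation between correct and corrupted measurements, and they bound the total mass of a stationary point from below instead of its smallest entry.

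\section{Contributions}

As in~\cite{fs}, we assume that an upper bound on the true entries is known, and scale so that $0<\bu^*,\bv^*\le1$. Writing $\av{\bx}$ for the average of the entries of $\bx$, set
\[
\kappa=\frac1{\min\{u^*_{\min},v^*_{\min}\}},\qquad
\mu=\frac1{\min\{\av{\bu^*},\av{\bv^*}\}},\qquad 1\le\mu\le\kappa .
\]
When $u^*_{\max}=v^*_{\max}=1$, the number $\kappa$ is the larger of the condition numbers of the two components. The symmetric problem is
\begin{equation}\tag{Sym}\label{sym}
\min_{\bu\ge0}\ \|\mathcal P_\Omega(X-\bu\bu^\top)\|_1+\frac n2\sum_{i}\Big(\frac{u_i}{\beta_i}-1\Big)_+^4 .
\end{equation}
Unless stated otherwise $\beta_i=1$, which gives exactly the objective of~\cite{fs}. The asymmetric problem is
\begin{equation}\tag{Asym}\label{asym}
\min_{\bu,\bv\ge0}\ \|\mathcal P_\Omega(X-\bu\bv^\top)\|_1+\alpha\big|\|\bu\|_2^2-\|\bv\|_2^2\big|+\frac m2\sum_{i,j}(u_iv_j-1)_+^2 ,
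\end{equation}
where $\alpha>0$ is arbitrary. The first two terms are those of~\cite{fs}. The last one replaces their penalty on large coordinates by a penalty that is invariant under $(\bu,\bv)\mapsto(t\bu,\bv/t)$. The \emph{true solution} is $\bu^*$ for~\eqref{sym}, and the rescaling $(t\bu^*,\bv^*/t)$ with equal Euclidean norms for~\eqref{asym}.

\begin{definition}
A problem is \textbf{benign} if its only stationary points are the origin and the true solution, the origin is not a local minimum, and the true solution is the unique global minimum.
\end{definition}

In the \emph{random model}, each entry is observed with probability $p$ and corrupted with probability $d$, all independently (for $i\le j$ in the symmetric case). An adversary who sees the outcome then chooses the corrupted values, with no restriction on sign or size.

\begin{theorem}[Informal, Probabilistic Guarantee]\label{inf1}
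Let $d<1/2$. With high probability:
\begin{enumerate}
\item \eqref{sym} is benign if $\displaystyle np\gtrsim\frac{\mu\log n+\mu\kappa\log2\kappa}{(1-2d)^2}$.
\item \eqref{asym} is benign if $\displaystyle mp\gtrsim\frac{\mu\log n}{(1-2d)^2}+\frac{\mu\kappa}{(1-2d)^3}\log\frac{2\kappa}{1-2d}$.
\end{enumerate}
\end{theorem}

The range $d<1/2$ is the largest possible. At $d=1/2$, the adversary can make the data generated by $\bu^*$ and by $\bu^*/2$ identically distributed. For comparison, the asymmetric guarantee of~\cite{fs} needs $d\lesssim m/(n\kappa^4)$ and $p\gtrsim\kappa^4n\log n/m^2$, so we also remove its losses in the aspect ratio.

Our second result locates the transition exactly. Define
\begin{equation}\label{psi}
\psi(x)=1-(1-d)e^{-x}-de^{x},\qquad \Psi(\by)=\sup_{\theta\ge0}\sum_j\psi(\theta y_j),
\end{equation}
and
\begin{equation}\label{pstar}
p^*=\frac{\log n}{\Psi(\bu^*)}\ \text{ for \eqref{sym}},\qquad
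p^*=\max\Big\{\frac{\log n}{\Psi(\bu^*)},\frac{\log m}{\Psi(\bv^*)}\Big\}\ \text{ for \eqref{asym}}.
\end{equation}

\begin{theorem}[Informal, Sharp Threshold]\label{inf2}
Fix $d\in(0,1/2)$ and let $\kappa$ be bounded. Above $p^*$, the problem is benign with high probability. Below $p^*$, with high probability, the adversary can prevent the true solution from being the unique global minimum.
\end{theorem}

The failure below $p^*$ is visible by moving a single coordinate of the true solution. Thus the whole landscape becomes benign at the same threshold at which this local obstruction disappears.

We prove three further statements about the symmetric problem, for fixed $d\in(0,1/2)$.
\begin{itemize}
\item[-] It tolerates a further $\Theta(np/(\mu\kappa))$ corruptions per row at adversarial \emph{locations}. This order is optimal in the worst case at $p=1$.
\item[-] At $p=1$, the largest condition number for which it is benign for every $\bu^*$ is of order $\sqrt{n/\log n}$. Corollary 1 of~\cite{fs} reaches $(n/\log n)^{1/4}$, and only for $d\lesssim\log n/n$.
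\item[-] If the $\beta_i$ are computed from the row medians of the data, the smallest entry of $\bu^*$ can be replaced by a quantile in Theorem~\ref{inf1}.
\end{itemize}

\section{Related Work}

\noindent\textbf{Noiseless $\ell_1$ landscapes:} The absence of spurious local minima for fully observed, uncorrupted rank-1 matrices is studied in~\cite{josz18,jl,gs}. Cai, Lai and Li~\cite{cll} prove convergence of the subgradient method in the symmetric case from almost every initial point. Guan and So~\cite{gs} list the extension to outliers as an open direction.

\medskip
\noindent\textbf{Landscapes with outliers:} Gong, Lai and Ma~\cite{glm} show, for general rank and full observation, that the true factors are sharp local minima when $d\lesssim1/\log(mn)$. Their result is local, and they note that global optimality fails for the unregularized loss. Ma and Fattahi~\cite{mf} give negative results for overestimated rank, and Zhang~\cite{zhang} shows that non-negativity constraints can create spurious minima for smooth losses. To our knowledge, \cite{fs} remains the closest work, and its global conditions have not been improved.

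\medskip
\noindent\textbf{Exact recovery thresholds:} Ma and Olshevsky~\cite{mo} analyze a filtering algorithm for positive rank-1 completion with corrupted rows and columns. Their result concerns that algorithm rather than a landscape. For $\bu^*=\one$, our symmetric threshold is $p^*=\log n/\big(n(\sqrt{1-d}-\sqrt d)^2\big)$. This coincides with the exact recovery threshold of the censored block model~\cite{abbs,hwx}.

\medskip
\noindent\textbf{Borrowed ideas:} The direction that moves coordinates in proportion to their values, according to the ratios $u_i/u_i^*$, comes from~\cite{fs}. We apply it to all incorrect coordinates at once. Penalties on large coordinates go back at least to~\cite{glm16}. Lemma~\ref{mixlem} is a discrepancy estimate of the standard type used in~\cite{fo}. The principle that single vertices govern exact recovery is familiar from community detection~\cite{abh}.

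\section{Preliminaries}\label{prelim}

Inequalities and minima of vectors are entrywise. The vector $\bx_I$ agrees with $\bx$ on $I$ and vanishes elsewhere. We write $\mathrm{Sign}$ for the subdifferential of the absolute value, and $f$ for the objective under discussion.

The pattern of measurements is recorded in a matrix $W$. We set $W_{ij}=1$ if $(i,j)\in\Omega$ and $S_{ij}=0$ (a \emph{good} entry), $W_{ij}=-1$ if $(i,j)\in\Omega$ and $S_{ij}\neq0$ (a \emph{bad} entry), and $W_{ij}=0$ otherwise. Its entrywise absolute value is $|W|$.

Both objectives are compositions of a finite convex function with a $C^1$ map. They are therefore Clarke regular and obey the chain rule~\cite[Theorem 2.3.10]{clarke}. In particular, Clarke stationarity is equivalent to the non-negativity of all feasible directional derivatives, and we call such points \textbf{stationary}. At a stationary point there is a matrix $\Sigma$, supported on $\Omega$, with $\Sigma_{ij}\in\mathrm{Sign}(u_iv_j-X_{ij})$ on $\Omega$. The subgradient formed with $\Sigma$ is non-negative, and it vanishes at every positive coordinate. For~\eqref{sym} we read $\bv=\bu$, and we may take $\Sigma$ symmetric. We use only two properties of $\Sigma$:
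\begin{equation}\label{sign}
|\Sigma_{ij}|\le|W_{ij}|,\qquad
\operatorname{sgn}(u_iv_j-u_i^*v_j^*)\,\Sigma_{ij}\ge W_{ij}\quad\text{whenever }u_iv_j\ne u_i^*v_j^* .
\end{equation}
Both hold regardless of the corrupted values.

\begin{definition}
Let $q,\epsilon>0$. A matrix $W\in\mathbb R^{m\times n}$ is \textbf{$(q,\epsilon)$-mixing} if, for all row sets $I$ and column sets $J$,
\[
\big|\one_I^\top W\one_J-q|I||J|\big|\le\tfrac q2|I||J|+\epsilon q\,(n|I|+m|J|).
\]
\end{definition}

For such a matrix, put $\cW(\bx,\by)=\bx^\top W\by/(qmn)$. A vector with entries in $[0,1]$ satisfies $\bx=\int_0^1\one_{\{i:x_i>s\}}\,ds$. Hence, for $0\le\bx,\by\le1$,
\begin{equation}\label{mix}
\tfrac12\av\bx\av\by-\epsilon(\av\bx+\av\by)\ \le\ \cW(\bx,\by)\ \le\ \tfrac32\av\bx\av\by+\epsilon(\av\bx+\av\by).
\end{equation}

\begin{lemma}\label{reduce}
If ${\bu^*}^\top W\bv^*>0$ and every nonzero stationary point equals the true solution, then the problem is benign.
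\end{lemma}

\begin{proof}
At $t$ times the true solution, with $0<t\le1$, the regularizers vanish and the objective is at most $f(0)-t^2{\bu^*}^\top W\bv^*$. Thus the origin is not a local minimum. Since $f$ is coercive on the non-negative orthant, a global minimum exists, and it is a nonzero stationary point.
\end{proof}

\section{Deterministic Guarantees}

\noindent\textbf{Symmetric case:} The number $(W\bu^*)_i$ is the margin by which the good entries of row $i$ outweigh the bad ones. The next theorem shows that, under mixing, a small margin at the true solution controls the entire landscape.

\begin{theorem}\label{detsym}
Let $u_i^*\le\beta_i\le\min\{1,\bar\kappa u_i^*\}$ for all $i$. (For $\beta_i=1$, take $\bar\kappa=\kappa$.) Suppose that
\begin{itemize}
\item[i.] $W$ is $(q,\epsilon)$-mixing;
\item[ii.] $(W\bu^*)_i\ge200\,\bar\kappa\epsilon qn$ for every $i$.
\end{itemize}
Then \eqref{sym} is benign for all values of the bad entries.
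\end{theorem}

\begin{proof}
Let $\bu\ne0$ be stationary. By Lemma~\ref{reduce}, it suffices to show that $\bu=\bu^*$. The numbers
\[
2(\Sigma\bu)_i+2n\beta_i^{-1}(u_i/\beta_i-1)_+^3
\]
are non-negative and vanish when $u_i>0$. Therefore
\begin{equation}\label{kkt}
(\Sigma\bu)_i\le0\ \text{ if }u_i>0,\qquad(\Sigma\bu)_i\ge0\ \text{ if }u_i\le u_i^*.
\end{equation}
At an index attaining $z=\max_iu_i/\beta_i$, we also get $2n(z-1)_+^3\le2\|\bu\|_1\le2nz$. This gives $z\le3$.

Relations~\eqref{sign} and~\eqref{kkt} are unchanged when $\bu$ and $\bu^*$ are scaled together. Replace $\bu$ by $\bu/3$, and put $\ba=\bu^*/3$ and $K=3\bar\kappa$. Then $\bu,\ba\le1$ and $\bu\le K\ba$. Condition ii becomes
\begin{equation}\label{margin}
\cW(\bx,\ba)\ge r\av\bx\quad\text{for all }\bx\ge0,\qquad\text{where } r=\tfrac{200}{9}K\epsilon>22K\epsilon .
\end{equation}
Let $P$, $N$ and $Z$ be the sets on which $u_i>a_i$, $u_i<a_i$ and $u_i=a_i$, respectively. Put $E=P\cup N$ and $D=\{i:u_i<a_i/K\}\subseteq N$.

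We first derive two inequalities. By~\eqref{kkt}, we have $(\bu_P-\bu_N)^\top\Sigma\bu\le0$. The terms between $P$ and $N$ cancel because $\Sigma$ is symmetric. Moreover, $u_iu_j>a_ia_j$ on $P\times(P\cup Z)$, and $u_iu_j<a_ia_j$ on $N\times(N\cup Z)$. Thus~\eqref{sign} gives
\begin{equation}\label{cut}
\cW(\bu_P,\bu_{P\cup Z})+\cW(\bu_N,\bu_{N\cup Z})\le0 .
\end{equation}
If $i\in D$, then $u_iu_j<a_ia_j$ for every $j$, so $(W\bu)_i\le-(\Sigma\bu)_i\le0$. Hence
\begin{equation}\label{deep}
\cW(\ba_D,\bu)\le0 .
\end{equation}
Write $U=\av\bu>0$, $k=\av{\bu_E}$, $h=\av{\ba_D}$ and $\ell=\av{\ba_E}$.

\smallskip
\emph{Step 1: the mass of $\bu$ is not small.} Since $\ba_{D^c}\le K\bu$, relations \eqref{margin}, \eqref{deep} and~\eqref{mix} give
\[
rU\le\cW(\ba,\bu)\le\cW(\ba_{D^c},\bu)\le\tfrac32KU^2+\epsilon(K+1)U .
\]
Thus $\frac32KU\ge20K\epsilon$, and in particular $U\ge4\epsilon$.

\smallskip
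\emph{Step 2: the incorrect coordinates carry little mass.} Apply the lower bound in~\eqref{mix} to~\eqref{cut}:
\[
2\epsilon U\ge\tfrac12\big(\av{\bu_P}^2+\av{\bu_N}^2+k\av{\bu_Z}\big)\ge\tfrac14kU .
\]
So $k\le8\epsilon$. Similarly, \eqref{deep} and Step 1 give
\[
0\ge\tfrac12hU-\epsilon(h+U)\ge\tfrac14hU-\epsilon U,
\]
so $h\le4\epsilon$. With $s=k+h$, we have
\begin{equation}\label{small}
s\le12\epsilon,\qquad \ell\le Kk+h\le Ks .
\end{equation}

\smallskip
\emph{Step 3: there are no incorrect coordinates.} Substitute $\bu_Z=\ba-\ba_E$ in~\eqref{cut} and~\eqref{deep}. By~\eqref{margin} and~\eqref{mix},
\begin{align*}
0&\ge\cW(\bu_E,\ba)-\cW(\bu_E,\ba_E)+\cW(\bu_P,\bu_P)+\cW(\bu_N,\bu_N)\ge rk-\tfrac32k\ell-\epsilon(3k+\ell),\\
0&\ge\cW(\ba_D,\ba)-\cW(\ba_D,\ba_E)+\cW(\ba_D,\bu_E)\ge rh-\tfrac32h\ell-\epsilon(2h+k+\ell).
\end{align*}
Adding these inequalities and using~\eqref{small} and $K\ge3$, we obtain
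\[
rs\le\tfrac32s\ell+2\epsilon\ell+4\epsilon s\le(20K+4)\epsilon s\le22K\epsilon s .
\]
Since $r>22K\epsilon$, this forces $s=0$. Then $\ell=0$, and $E$ is empty because $\ba>0$.
\end{proof}

On expanders, the theorem gives a valid degree condition with $\kappa^2$ in place of $\kappa^4$.

\begin{corollary}
Suppose that every row has $\rho\ge1$ observed entries, at most $\Delta$ of which are bad, and that $|W|-\frac\rho n\one\one^\top$ has spectral norm at most $\nu$. If $\rho\ge202\kappa^2(\nu+\Delta)$, then \eqref{sym} is benign.
\end{corollary}

\begin{proof}
Take $q=\rho/n$ and $\epsilon=1/(202\kappa^2)$. Then
\[
\big|\one_I^\top W\one_J-q|I||J|\big|\le\nu\sqrt{|I||J|}+2\Delta\min\{|I|,|J|\}\le\epsilon\rho(|I|+|J|),
\]
and $(W\bu^*)_i\ge\rho/\kappa-2\Delta\ge200\kappa\epsilon\rho$.
\end{proof}

\noindent\textbf{Asymmetric case:} Here a stationary point must be compared with a rescaling of $(\bu^*,\bv^*)$ that is not known in advance. We therefore ask for a margin at every relevant scale.

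\begin{theorem}\label{detasym}
Let $p\ge q>0$ and $H\ge1$. Suppose that
\begin{itemize}
\item[i.] $W$ is $(q,\epsilon)$-mixing and $|W|$ is $(p,\epsilon)$-mixing;
\item[ii.] for every $s\in[1/(2\kappa),\kappa]$,
\[
W\min\{s\bv^*,H\}\ge256H\epsilon pn,\qquad W^\top\min\{s\bu^*,H\}\ge256H\epsilon pm .
\]
\end{itemize}
Then \eqref{asym} is benign for all values of the bad entries.
\end{theorem}

\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

\section{Probabilistic Guarantees}

We now work in the random model with $0\le d<1/2$. Put $\gamma=1-2d$ and $q=\gamma p$, so that $\mathbb EW_{ij}=q$. The following two lemmas verify the deterministic conditions.

\begin{lemma}\label{mixlem}
Let $\eta>0$ and $0<\epsilon\le1$. If $\epsilon\gamma^2pm\ge20(4+\eta)\log(e/\epsilon)$, then each of the events ``$W$ is $(q,\epsilon)$-mixing'' and ``$|W|$ is $(p,\epsilon)$-mixing'' has probability at least $1-n^{-1-\eta}$.
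\end{lemma}

\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

\begin{lemma}\label{tail}
Let $\by\ge0$ be fixed and nonzero, and let $Y$ be an entry of $W\by$ or $W^\top\by$. For all $\theta\ge0$ and $t\in\mathbb R$,
\[
\PP(Y\le t)\le\exp\Big(\theta t-p\sum_j\psi(\theta y_j)\Big),\qquad
\PP\big(Y\le\tfrac q2\|\by\|_1\big)\le\exp\Big(-\frac{\gamma^2p\|\by\|_1}{16\|\by\|_\infty}\Big).
\]
\end{lemma}

\begin{proof}
The entries of a row or column are independent, so $\mathbb Ee^{-\theta Y}=\prod_j(1-p\psi(\theta y_j))$. Markov's inequality gives the first bound. For the second, note that $\psi(x)=\gamma\sinh x-(\cosh x-1)\ge\gamma x-x^2$ on $[0,1]$, and take $\theta=\gamma/(4\|\by\|_\infty)$.
\end{proof}

\noindent\textbf{Symmetric case:} In the next three statements, $C$ is a sufficiently large absolute constant and $\eta>0$ is arbitrary.

\begin{theorem}\label{probsym}
Suppose that
\begin{equation}\label{psym}
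p\ge C(1+\eta)\,\frac{\mu\log n+\mu\kappa\log2\kappa}{\gamma^2n}.
\end{equation}
Then, with probability at least $1-n^{-\eta}$, \eqref{sym} is benign for all values of the bad entries. This remains true if the adversary first changes up to $\gamma pn/(1000\mu\kappa)$ entries in each row of $W$, preserving symmetry.
\end{theorem}

\begin{proof}
Let $\epsilon_0=1/(1000\mu\kappa)$. Since $\mu\le\kappa$, we have $\log(e/\epsilon_0)\lesssim\log2\kappa$. By Lemmas~\ref{mixlem} and~\ref{tail}, with probability at least $1-2n^{-1-\eta}$, the matrix $W$ is $(q,\epsilon_0)$-mixing and $W\bu^*\ge qn/(2\mu)$.

The adversary changes $\one_I^\top W\one_J$ by at most $2\epsilon_0qn\min\{|I|,|J|\}$, and each margin by at most $2\epsilon_0qn$. The resulting matrix is $(q,2\epsilon_0)$-mixing, and its margins are at least $0.498\,qn/\mu\ge200\kappa(2\epsilon_0)qn$. Theorem~\ref{detsym} applies.
\end{proof}

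The hypotheses of Theorem~\ref{detsym} on $W$ involve the $\beta_i$ only through $\bar\kappa$. The $\beta_i$ may therefore be computed from the same data, which removes the dependence on the smallest entries of $\bu^*$.

\begin{corollary}\label{median}
Suppose that all but at most $\gamma n/4$ entries of $\bu^*$ are at least $s\in(0,1]$. Let $M_i$ be a median of the observed entries in row $i$, and set $\beta_i=\min\{1,M_i/s\}$. If~\eqref{psym} holds with $1/s$ in place of $\kappa$, then, with probability at least $1-2n^{-\eta}$, \eqref{sym} is benign for all values of the bad entries.
\end{corollary}

\begin{proof}
Fix $i$. Put $\xi_j=W_{ij}$ if $u_j^*\ge s$, and $\xi_j=-|W_{ij}|$ otherwise. The sum $\sum_j\xi_j$ has mean at least $\gamma pn/2$ and variance at most $pn$. By Bernstein's inequality, it is positive for every $i$ with probability at least $1-n^{-\eta}$.

On this event, more than half of the observed entries of row $i$ lie in $[su_i^*,u_i^*]$, and hence so does $M_i$. Thus $u_i^*\le\beta_i\le\min\{1,u_i^*/s\}$. Since $\mu\le2/s$, the proof of Theorem~\ref{probsym} now applies with $\bar\kappa=1/s$ in place of $\kappa$.
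\end{proof}

For example, let the entries of $\bu^*$ be independent and uniform on $(0,1]$, as in the experiments of~\cite{fs} up to scale. Then $\kappa$ is typically of order $n$, and~\eqref{old} is vacuous. Corollary~\ref{median} covers every fixed $d<1/2$ with $p$ of order $\log n/n$.

\medskip
\noindent\textbf{Asymmetric case:}

\begin{theorem}\label{probasym}
Suppose that
\[
p\ge\frac{C(1+\eta)}{m}\Big(\frac{\mu\log n}{\gamma^2}+\frac{\mu\kappa}{\gamma^3}\log\frac{2\kappa}\gamma\Big).
\]
Then, with probability at least $1-2n^{-\eta}$, \eqref{asym} is benign for all values of the bad entries.
\end{theorem}

\begin{proof}
We apply Theorem~\ref{detasym} with $H=1$ and $\epsilon=\gamma/(1024\mu\kappa)$. By Lemma~\ref{mixlem}, condition i fails with probability at most $n^{-\eta}$.

For $s\ge1/(2\kappa)$, the vector $\by=\min\{s\bv^*,1\}$ lies between $\min\{s,1\}\bv^*$ and $\min\{s,1\}\one$. Hence $\|\by\|_1\ge n/(2\mu\kappa)$ and $\|\by\|_1/\|\by\|_\infty\ge n/\mu$. By Lemma~\ref{tail},
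\[
(W\by)_i\ge\frac{qn}{4\mu\kappa}=256\epsilon pn
\]
except with probability $e^{-\gamma^2pn/(16\mu)}$. The left side is piecewise linear in $s$, with breakpoints among the $1/v_j^*$, so it suffices to check $n+2$ fixed values of $s$. The columns are treated in the same way. Condition ii therefore fails with probability at most $2n(n+2)e^{-\gamma^2pm/(16\mu)}\le n^{-\eta}$.
\end{proof}

\section{Sharpness of the Guarantees}

\subsection{The Exact Threshold}

\begin{theorem}\label{sharp}
Fix $d\in(0,1/2)$, $\delta\in(0,1)$ and $\kappa_0\ge1$. Let $n\to\infty$ with $\kappa\le\kappa_0$ and, in the asymmetric case, $m/\log n\to\infty$. Define $p^*$ by~\eqref{pstar}. The following statements hold for \eqref{sym} and \eqref{asym} with probability tending to one:
\begin{enumerate}
\item If $p\ge(1+\delta)p^*$, the problem is benign for all values of the bad entries.
\item If $p\le(1-\delta)p^*$ and the bad entries are $X_{ij}=u_i^*v_j^*/2$, the true solution is not the unique global minimum.
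\end{enumerate}
\end{theorem}

\begin{proof}
The function $\psi$ is concave, vanishes at $0$, and has a positive maximum at $x_0=\frac12\log\frac{1-d}d$. Hence, for $\by\in[1/\kappa_0,1]^L$, the supremum in~\eqref{psi} is attained at some $\theta\in[x_0,\kappa_0x_0]$, and
\begin{equation}\label{order}
L\psi(x_0)/\kappa_0\le\Psi(\by)\le L .
\end{equation}
Put $t=512\kappa_0^2\epsilon pL$. By~\eqref{order}, we can choose a constant $\epsilon=\epsilon(d,\delta,\kappa_0)\in(0,1]$ so that $\theta t\le\frac\delta3p\Psi(\by)$. Lemma~\ref{tail} then gives
\[
\PP(Y\le t)\le e^{-(1-\delta/3)p\Psi(\by)} .
\]
Let $p\ge(1+\delta)p^*$. Since $(1-\delta/3)(1+\delta)\ge1+\delta/3$, a union bound shows that
\[
W\bv^*\ge512\kappa_0^2\epsilon pn,\qquad W^\top\bu^*\ge512\kappa_0^2\epsilon pm
\]
with probability at least $1-2m^{-\delta/3}$. These bounds imply condition ii of Theorem~\ref{detsym}, and condition ii of Theorem~\ref{detasym} with $H=\kappa$. Also $pm\ge\log n\to\infty$, so Lemma~\ref{mixlem} supplies condition i. This proves Statement 1. Statement 2 is proved in Appendix~\ref{appC}.
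\end{proof}

Theorem~\ref{sharp} shows that the first term of~\eqref{psym} cannot be lowered. Fix an integer $\kappa$, let $n/\kappa$ entries of $\bu^*$ equal $1$, and let the others equal $1/\kappa$. Since $\psi(x)\le\gamma x-dx^2/2$ for $x\ge0$,
\[
\Psi(\bu^*)\le\frac{\gamma^2\|\bu^*\|_1^2}{2d\|\bu^*\|_2^2}\le\frac{2\gamma^2n}{d\kappa},
\qquad\text{and hence}\qquad p^*\ge\frac{d\,\mu\log n}{2\gamma^2n}.
\]

\subsection{The Role of the Condition Number}

The second term of~\eqref{psym} reflects a different obstruction, which lies far from the true solution.

\begin{proposition}\label{clique}
Consider \eqref{sym} with $\beta_i=1$, $\kappa>2$ and all entries observed. Let $Q$ be a set with $|Q|>2+10n/(\mu\kappa)$, such that $u_i^*=1/\kappa$ on $Q$ and all pairs of distinct indices in $Q$ are bad. Set $X_{ij}=2$ on these pairs, and $X_{ij}=2u_i^*u_j^*$ on all other bad entries. Then there is a local minimum different from $\bu^*$.
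\end{proposition}

\begin{proof}
Let $\bu$ minimize $f$ over the box
\[
\tfrac12\le u_i\le3\quad(i\in Q),\qquad 0\le u_j\le5u_j^*/\kappa\quad(j\notin Q).
\]
Put $T=5n/(\mu\kappa)$. Then $\sum_{j\notin Q}u_j\le T$ and $|Q|>2+2T$. We rule out three kinds of faces, writing $\mathbf e_i$ for the coordinate vectors.
\begin{itemize}
\item[-] If $u_j=5u_j^*/\kappa$ with $j\notin Q$, then $u_iu_j>X_{ij}$ for all $i\in Q$. The derivative along $-\mathbf e_j$ is at most $2(T-|Q|/2)<0$.
\item[-] If $u_i=1/2$ with $i\in Q$, then $u_iu_j<X_{ij}$ for all $j\in Q\setminus\{i\}$. The derivative along $\mathbf e_i$ is at most $2\big(T+\frac12-\frac{|Q|-1}2\big)<0$.
\item[-] If $u_i=3$ with $i\in Q$, the derivative along $-\mathbf e_i$ is at most $6n-16n<0$.
\end{itemize}
Only non-negativity constraints can therefore be active, so $\bu$ is a local minimum of~\eqref{sym}. It differs from $\bu^*$ on $Q$.
\end{proof}

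Suppose that $p=1$, that $d\in(0,1/2)$ is fixed, and that at least half of the entries of $\bu^*$ equal $1/\kappa$, with $\kappa$ larger than an absolute constant. Proposition~\ref{clique} has two consequences for large $n$.

First, $O(1+n/(\mu\kappa))$ adversarially placed corruptions per row suffice to create an extra local minimum. This matches the budget in Theorem~\ref{probsym}.

Second, the random bad entries on those $n/2$ indices contain a clique of size $\Theta(\log n)$ with probability tending to one~\cite{gm}. Hence there are constants $c_1,c_2>0$, depending only on $d$, for which the following holds with high probability. If $\mu\kappa\le c_1n/\log n$, the problem is benign by Theorem~\ref{probsym}. If $\mu\kappa\ge c_2n/\log n$, it is not benign for suitable bad values. At this transition $\log2\kappa$ has order $\log n$, so the term $\mu\kappa\log2\kappa$ is needed, including its logarithm. For $\bu^*=(1,1/\kappa,\dots,1/\kappa)$, the transition occurs at $\kappa$ of order $\sqrt{n/\log n}$.

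\section{Conclusion}

The factored $\ell_1$ formulation of positive rank-1 RPCA tolerates every random corruption rate below $1/2$, and conditioning affects only the number of samples it needs. For bounded condition number, the landscape becomes benign exactly at the threshold~\eqref{pstar}. Our lower bounds show that each term of~\eqref{psym} is attained in a regime where it dominates. We have not proved a matching lower bound for every intermediate growth rate of $\kappa$, nor settled whether the factor $\gamma^{-3}$ in Theorem~\ref{probasym} is needed. The arguments rely on the ratios $u_i/u_i^*$ and do not address higher rank.

\begin{thebibliography}{99}

\bibitem{abbs} E. Abbe, A. S. Bandeira, A. Bracher and A. Singer. Decoding binary node labels from censored edge measurements: phase transition and efficient recovery. arXiv:1404.4749, 2014.

\bibitem{abh} E. Abbe, A. S. Bandeira and G. Hall. Exact recovery in the stochastic block model. arXiv:1405.3267, 2014.

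\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{bm} S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Mathematical Programming} 95, 2003.

\bibitem{cll} Z. Cai, L. Lai and T. Li. Global convergence of the subgradient method for robust signal recovery. arXiv:2601.10062, 2026.

\bibitem{clmw} E. J. Cand\`es, X. Li, Y. Ma and J. Wright. Robust principal component analysis? \emph{Journal of the ACM} 58(3), 2011.

\bibitem{clarke} F. H. Clarke. \emph{Optimization and Nonsmooth Analysis}. SIAM, 1990.

\bibitem{fs} S. Fattahi and S. Sojoudi. Exact guarantees on the absence of spurious local minima for non-negative rank-1 robust principal component analysis. \emph{Journal of Machine Learning Research} 21(59):1--51, 2020. Statements and numbering quoted here refer to arXiv:1812.11466.

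\bibitem{fo} U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs. \emph{Random Structures \& Algorithms} 27(2), 2005.

\bibitem{glm16} R. Ge, J. D. Lee and T. Ma. Matrix completion has no spurious local minimum. \emph{NeurIPS}, 2016.

\bibitem{glm} P. Gong, L. Lai and J. Ma. Certifying optimality in nonconvex robust PCA. arXiv:2601.21333, 2026.

\bibitem{gm} G. R. Grimmett and C. J. H. McDiarmid. On colouring random graphs. \emph{Mathematical Proceedings of the Cambridge Philosophical Society} 77, 1975.

\bibitem{gs} J. Guan and A. M.-C. So. $\ell_1$-norm rank-one symmetric matrix factorization has no spurious second-order stationary points. arXiv:2410.05025, 2024.

\bibitem{hwx} B. Hajek, Y. Wu and J. Xu. Achieving exact cluster recovery threshold via semidefinite programming: extensions. arXiv:1502.07738, 2015.

\bibitem{jl} C. Josz and L. Lai. Nonsmooth rank-one matrix factorization landscape. arXiv:2211.14848, 2022.

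\bibitem{josz18} C. Josz, Y. Ouyang, R. Y. Zhang, J. Lavaei and S. Sojoudi. A theory on the absence of spurious solutions for nonconvex and nonsmooth optimization. \emph{NeurIPS}, 2018.

\bibitem{mf} J. Ma and S. Fattahi. Can learning be explained by local optimality in robust low-rank matrix recovery? arXiv:2302.10963, 2023.

\bibitem{mo} Q. Ma and A. Olshevsky. Adversarial crowdsourcing through robust rank-one matrix completion. \emph{NeurIPS}, 2020.

\bibitem{zhang} R. Y. Zhang. Nonnegative low-rank matrix recovery can have spurious local minima. arXiv:2505.03717, 2025.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{detasym}}\label{appA}

Condition ii gives $W\bv^*>0$. By Lemma~\ref{reduce}, it suffices to show that a stationary point $(\bu,\bv)\ne0$ is the true solution. Put $\Gamma_{ij}=m(u_iv_j-1)_+$ and $M=\Sigma+\Gamma$. For some $\tau\in2\alpha\,\mathrm{Sign}(\|\bu\|_2^2-\|\bv\|_2^2)$, stationarity gives
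\[
\bg=M\bv+\tau\bu\ge0,\qquad\bg'=M^\top\bu-\tau\bv\ge0,\qquad g_iu_i=g_j'v_j=0 .
\]
Hence $0=\bu^\top\bg-\bv^\top\bg'=\tau(\|\bu\|_2^2+\|\bv\|_2^2)$. It follows that $\tau=0$ and $\|\bu\|_2=\|\bv\|_2>0$. It remains to prove that $\bu\bv^\top=\bu^*{\bv^*}^\top$.

\medskip
\emph{Normalization.} If $u_i$ and $v_j$ are the largest entries of $\bu$ and $\bv$, then
\[
\Gamma_{ij}u_i\le(\Gamma^\top\bu)_j=-(\Sigma^\top\bu)_j\le mu_i,
\]
so $u_iv_j\le2$. Keep $\Sigma$ and $\Gamma$ fixed, and rescale $\bu$ and $\bv$ reciprocally so that their largest entries agree. Then divide both by $\sqrt2$, and put $\ba=\bu^*/\sqrt2$, $\bb=\bv^*/\sqrt2$ and $K=\sqrt2\kappa$. Now $0\le\bu,\bv\le1$ and $1/K\le\ba,\bb\le1$. Relation~\eqref{sign} holds with $\ba,\bb$ in place of $\bu^*,\bv^*$. The vectors $\bg=M\bv$ and $\bg'=M^\top\bu$ are still non-negative, with $g_iu_i=g'_jv_j=0$. Furthermore,
\begin{equation}\label{active}
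\Gamma_{ij}>0\quad\Longrightarrow\quad u_iv_j>\tfrac12\ge a_ib_j .
\end{equation}
In particular, $\operatorname{sgn}(u_iv_j-a_ib_j)M_{ij}\ge W_{ij}$ whenever $u_iv_j\ne a_ib_j$.

Set $\gamma=q/p$, $r=256H\epsilon/\gamma$, $U=\av\bu$ and $V=\av\bv$. Condition ii says that, for $t\in[1/K,K]$ and $\bx,\by\ge0$,
\begin{equation}\label{margin2}
\cW(\bx,\min\{t\bb,H\})\ge r\av\bx,\qquad\cW(\min\{t\ba,H\},\by)\ge r\av\by .
\end{equation}
Define $\cA(\bx,\by)=\bx^\top|W|\by/(qmn)$. By condition i, for $0\le\bx,\by\le1$,
\begin{equation}\label{mixA}
\cA(\bx,\by)\le\gamma^{-1}\big(\tfrac32\av\bx\av\by+\epsilon(\av\bx+\av\by)\big).
\end{equation}

\emph{Step 1: both masses are large.} Suppose that $V\ge U$. The other case follows by exchanging rows and columns. For $i\in D=\{i:u_i<a_i/K\}$, we have $u_iv_j<a_ib_j$ for every $j$, and so $(W\bv)_i\le-g_i\le0$. By~\eqref{margin2} with $t=1/K$ and by~\eqref{mix},
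\[
KrV\le\cW(\ba,\bv)\le\cW(\ba_{D^c},\bv)\le\tfrac32KUV+2K\epsilon V .
\]
Therefore
\begin{equation}\label{mass}
\min\{U,V\}\ge\tfrac23(r-2\epsilon)\ge128\epsilon/\gamma .
\end{equation}

\emph{Step 2: most of the mass lies at one scale.} Let $t>0$ be a median of the ratios $u_i/a_i$ with respect to the weights $u_i$. Put
\[
\sigma_i=\operatorname{sgn}(u_i-ta_i),\qquad\sigma_j'=\operatorname{sgn}(v_j-b_j/t).
\]
Let $P,N,Z$ be the sets of rows with $\sigma_i=1,-1,0$, respectively, and let $E=P\cup N$. Define $P',N',Z',E'$ for the columns in the same way. By the choice of $t$, both $\av{\bu_P}$ and $\av{\bu_N}$ are at most $U/2$.

We have $u_iv_j>a_ib_j$ on $P\times(N')^c$, and $u_iv_j<a_ib_j$ on $P^c\times N'$. Hence
\[
0=\bu_P^\top\bg-\bv_{N'}^\top\bg'
=\bu_P^\top M\bv_{(N')^c}-\bu_{P^c}^\top M\bv_{N'}
\ge\bu_P^\top W\bv_{(N')^c}+\bu_{P^c}^\top W\bv_{N'} .
\]
Put $\xi=\av{\bu_P}/U\le1/2$ and $\zeta=\av{\bv_{N'}}/V$. By~\eqref{mix} and~\eqref{mass},
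\[
\max\{\xi,\zeta/2\}\le\xi(1-\zeta)+(1-\xi)\zeta\le2\epsilon\Big(\frac1U+\frac1V\Big)\le\frac\gamma{32}.
\]
The identity $0=\bv_{P'}^\top\bg'-\bu_N^\top\bg$ gives the same bounds for the pair $(N,P')$. Consequently,
\begin{equation}\label{small2}
\av{\bu_E}\le\gamma U/8,\qquad\av{\bv_{E'}}\le\gamma V/8 .
\end{equation}
In particular, $Z$ and $Z'$ are nonempty. Since $\bu,\bv\le1$ and $\ba,\bb\ge1/K$, this implies $t\in[1/K,K]$.

\medskip
\emph{Step 3: there are no exceptional coordinates.} Let $x_i=\max\{u_i,1/2\}$ on $E$ and $y_j=\max\{v_j,1/2\}$ on $E'$, and let $\bx,\by$ vanish elsewhere. If $g_i\ne0$, then $g_i>0$, $u_i=0$ and $\sigma_i=-1$. The same holds for the columns. Thus
\[
0\ge\sum_i\sigma_ix_ig_i+\sum_j\sigma_j'y_jg_j'=\sum_{i,j}(\Sigma_{ij}+\Gamma_{ij})(\sigma_ix_iv_j+\sigma_j'u_iy_j).
\]
If $\Gamma_{ij}>0$, then~\eqref{active} shows that $u_i,v_j>1/2$ and that at least one of $\sigma_i,\sigma_j'$ equals $1$. The contribution of $\Gamma_{ij}$ is then $\Gamma_{ij}u_iv_j(\sigma_i+\sigma_j')\ge0$, and we may drop it. Applying~\eqref{sign} to the remaining terms gives $F+F'\le0$, where
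\[
F=\cW(\bx,\bv_{Z'})-\cA(\bx,\bv_{E'}),\qquad F'=\cW(\bu_Z,\by)-\cA(\bu_E,\by).
\]

We bound $F$ and $F'$ from below in two ways. First, \eqref{mix}, \eqref{mixA}, \eqref{small2} and~\eqref{mass} give
\[
F\ge\tfrac14\av\bx V-\tfrac{2\epsilon}\gamma\av\bx-\tfrac98\epsilon V\ge\tfrac{15}{64}V(\av\bx-5\epsilon).
\]
Similarly, $F'\ge\frac{15}{64}U(\av\by-5\epsilon)$. Hence $\min\{\av\bx,\av\by\}\le5\epsilon$, and so
\begin{equation}\label{prod}
\av\bx\av\by\le5\epsilon(\av\bx+\av\by).
\end{equation}

Second, the vector $\hat\bb=\min\{\bb/t,H\}$ agrees with $\bv$ on $Z'$, and $\hat\bb_{E'}+\bv_{E'}\le4H\by$. By~\eqref{margin2},
\[
F\ge\cW(\bx,\hat\bb)-\cA(\bx,\hat\bb_{E'}+\bv_{E'})\ge r\av\bx-4H\cA(\bx,\by).
\]
Similarly, $F'\ge r\av\by-4H\cA(\bx,\by)$. Adding these bounds and using~\eqref{mixA} and~\eqref{prod}, we get
\[
r(\av\bx+\av\by)\le8H\cA(\bx,\by)\le\frac{68H\epsilon}\gamma(\av\bx+\av\by).
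\]
Since $r=256H\epsilon/\gamma$, both $\bx$ and $\by$ vanish. Thus $\bu=t\ba$ and $\bv=\bb/t$, as required.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{mixlem}}\label{appB}

The statement for $|W|$ is the statement for $W$ with $d=0$, so we consider only $W$. We use Bennett's inequality~\cite[Theorem 2.9]{blm} in the following form. Let $T$ be a sum of independent centered variables that are bounded by $b$ in absolute value and have total variance at most $w$. Then
\[
\PP(|T|>y)\le2\exp\Big(-\frac y{2b}\log\Big(1+\frac{by}w\Big)\Big).
\]

Fix nonempty sets $I,J$, and put $x=\max\{|I|/m,|J|/n\}$. In both models, $T=\one_I^\top W\one_J-q|I||J|$ is such a sum with $b=4$ and $w=2p|I||J|$, since each independent entry occurs at most twice. A violation of mixing at $(I,J)$ implies $|T|>y$, where
\[
y=\tfrac q2|I||J|+\epsilon qmnx .
\]
Since $|I||J|\le x^2mn$, we have $by/w\ge\gamma(1+2\epsilon/x)$. By concavity, $\log(1+\gamma z)\ge\gamma\log(1+z)$ for $z\ge0$. Also,
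\[
\log(e/x)=\log(e/\epsilon)+\log(\epsilon/x)\le\tfrac52\log(e/\epsilon)\log(2+2\epsilon/x).
\]
The exponent in Bennett's inequality is therefore at least
\[
\tfrac18\epsilon\gamma^2pmnx\log(2+2\epsilon/x)\ge(4+\eta)\,nx\log(e/x).
\]

For a given $x$, there are at most $(e/x)^{xm+xn}\le\exp(2nx\log(e/x))$ pairs $(I,J)$. The number $x$ takes at most $2n$ values. They all lie in $[1/n,1]$, where $nx\log(e/x)\ge\log(en)$. The total failure probability is thus at most $4n(en)^{-2-\eta}\le n^{-1-\eta}$.\hfill$\blacksquare$

\section{Proof of Statement 2 of Theorem~\ref{sharp}}\label{appC}

Constants in this appendix may depend on $d$ and $\kappa_0$. By~\eqref{order}, we have $p\to0$.

Suppose that $(W\bv^*)_i\le0$ for some $i$, with $W_{ii}=0$ in the symmetric case. Halving $u_i^*$ changes the loss by $\frac12u_i^*(W\bv^*)_i\le0$ in the asymmetric case, and by twice this amount in the symmetric case. The regularizers remain zero, after rebalancing in the asymmetric case. Hence the true solution is not the unique global minimum. The same argument applies to a column, so it suffices to find one such row or column.

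\medskip
\emph{A lower tail bound.} Let $\by\in[1/\kappa_0,1]^L$ and $Y=\sum_jW_jy_j$, where the $W_j$ are independent copies of an entry of $W$. We claim that
\begin{equation}\label{lower}
\PP(Y\le0)\ge\exp\big(-p\Psi(\by)-O(1+p^2L+\sqrt{pL})\big).
\end{equation}
If $pL$ is at most a constant, this follows from $\PP(Y=0)\ge(1-p)^L$. Otherwise, consider
\[
\phi(\theta)=\log\mathbb Ee^{-\theta Y}=\sum_j\log(1-p\psi(\theta y_j)).
\]
Each summand decreases while $\theta y_j<x_0$ and increases afterwards. So $\phi$ has a minimizer $\theta_1\in[x_0,\kappa_0x_0]$, and $\phi(\theta_1)\ge-p\Psi(\by)-O(p^2L)$.

Under the tilted measure $d\mathbb Q=e^{-\theta_1Y-\phi(\theta_1)}d\PP$, the $W_j$ remain independent, and each takes both nonzero values with probability $\Theta(p)$. Moreover, $Y$ has mean $-\phi'(\theta_1)=0$ and variance $w=\Theta(pL)$. By the Berry--Esseen theorem, $\mathbb Q(-\sqrt w\le Y\le0)\ge1/4$ once $pL$ exceeds a constant. Hence $\PP(Y\le0)\ge\frac14e^{\phi(\theta_1)-\theta_1\sqrt w}$, which proves~\eqref{lower}.

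\medskip
\emph{Asymmetric case.} If $p\le(1-\delta)\log m/\Psi(\bv^*)$, then $pn=O(\log m)$. By~\eqref{lower}, each row satisfies $(W\bv^*)_i\le0$ with probability at least $m^{-1+\delta-o(1)}$. The $m$ rows are independent, so one of them does so with probability tending to one. Otherwise $p\le(1-\delta)\log n/\Psi(\bu^*)$, and the same argument applies to the $n$ columns.

\medskip
\emph{Symmetric case.} Fix a set $J$ of $\lfloor n/\log^2n\rfloor$ indices, so that $p|J|\to0$. The variables
\[
Y_i=\sum_{j\notin J}W_{ij}u_j^*,\qquad i\in J,
\]
are independent. Deleting the coordinates in $J$ changes $\Psi(\bu^*)$ by $O(|J|)$, because $\psi$ is bounded on $[0,\kappa_0x_0]$. Thus~\eqref{lower} gives $\PP(Y_i\le0)\ge n^{-1+\delta-o(1)}$, and some $i\in J$ has $Y_i\le0$ with probability tending to one.

The first such index is independent of the entries of $W$ in $J\times J$. With conditional probability at least $1-p|J|$, its row has no observed entry in $J$. In that case $W_{ii}=0$ and $(W\bu^*)_i=Y_i\le0$.\hfill$\blacksquare$

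\end{document}
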